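# Shared Path Protection Is Within a Constant Factor of Global Rerouting for Single Edge Failures in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares two ways of protecting an undirected multicommodity network against single edge failures. Global rerouting may move all traffic after a fault. Shared protection fixes an edge-disjoint backup path for each working path and moves only the affected traffic. We prove that, if demands may be split among such path pairs, shared protection needs only a constant times the capacity of global rerouting, simultaneously on every edge. The constant is large, but independent of the graph, the demands, and the capacities. The result needs only that the capacities carry the traffic when there is no fault and satisfy the two-partition inequalities. A routing can be computed in polynomial time with a further factor of three, which gives a constant-factor approximation algorithm for shared protection with continuous capacities. No constant bound holds in directed networks.

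*Subject classifications:* multicommodity flow; network design; survivability; shared protection; cut-set inequalities; approximation algorithms.

## 1. Introduction and Problem Formulation

A capacity vector is survivable under *global rerouting* if all demands can be routed after the loss of any one edge. This scheme is hard to operate. Agarwal (2013) studies its polyhedron because the model is a relaxation of the other restoration schemes, so its lower bounds and valid inequalities apply to all of them. He closes by asking what these inequalities can do for other schemes, and singles out shared protection.

The answer depends on how much the relaxation loses. Under shared protection, one backup path must serve for every fault on a working path. It must avoid that whole path, and unaffected traffic cannot be moved to make room for it. We show that in undirected networks these restrictions together cost only a constant factor.

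Let \(G=(V,E)\) be an undirected loopless multigraph with \(m\) edges. Demand \(j\) has distinct end nodes \(u_j,v_j\) and size \(d_j>0\). For \(S\subseteq V\), let \(\delta(S)\) be the set of edges with exactly one end in \(S\), and let \(d(S)\) be the total demand with exactly one end in \(S\).

A *pair* for demand \(j\) consists of two edge-disjoint \(u_j\)–\(v_j\) paths, a working path \(W\) and a backup path \(B\). Let \(z_{jWB}\ge0\) be the traffic assigned to this pair. A capacity vector \(x\ge0\) permits *shared protection* if the following system is feasible:

\[
\sum_{(W,B)}z_{jWB}=d_j\qquad\forall j, \tag{1}
\]

\[
\sum_{j,\,(W,B):\ e\in W}z_{jWB}\;+\sum_{j,\,(W,B):\ t\in W,\ e\in B}z_{jWB}\;\le\;x_e\qquad\forall t,e\in E. \tag{2}
\]

The left side of (2) is the *load* on \(e\) under fault \(t\). Capacity held by a failed working path is not released.

Let \(Q_{SP}\) and \(Q_{GR}\) be the sets of capacity vectors that permit shared protection and global rerouting, respectively. Let \(Q_0\) be the set of \(x\ge0\) that permit a multicommodity flow when there is no fault and satisfy the unrounded two-partition inequalities

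\[
x(\delta(S)\setminus\{t\})\ge d(S)\qquad\forall S\subseteq V,\ \forall t\in\delta(S). \tag{B1}
\]

Clearly \(Q_{SP}\subseteq Q_{GR}\subseteq Q_0\). Our main result reverses these inclusions up to a constant.

**Theorem 1.** *Let \(\gamma=2\cdot10^6\). For every undirected instance, \(x\in Q_0\) implies \(\gamma x\in Q_{SP}\). For rational data, a solution of (1)–(2) with capacities \(3\gamma x\) can be found in deterministic polynomial time.*

We have not tried to optimize \(\gamma\). Since it is an integer, the theorem also compares the integer design problems.

Section 2 reviews earlier work, and §3 reduces Theorem 1 to a statement about edge prices. Section 4 proves a key theorem that passes from node-disjoint paths to arbitrary paths. Section 5 gives a pricing procedure, which §6 analyzes for node-disjoint paths. Section 7 completes the proof and describes the algorithm. Consequences and limits appear in §8, and §9 concludes.

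## 2. Literature Review

The polyhedral study of survivable capacities starts from the cut-set polyhedron of Bienstock and Muratore (2000). Agarwal (2013) derives three- and four-partition inequalities for global rerouting and shows how partition facets lift to the full graph. Agarwal and Venkateshan (2014) treat design with shared protection by integer programming.

Comparisons of restoration schemes have been largely computational. Orlowski and Wessäly (2003) find that optimal cost depends little on whether link or path restoration is used. Stidsen et al. (2010) solve shared protection by column generation and show that its pricing problem is NP-hard. Orlowski and Pióro (2012) survey the complexity of such pricing problems.

The closest worst-case guarantees concern other models. Brightwell et al. (2001) study resilient capacity for a single demand. Chekuri et al. (2005) obtain a constant-factor approximation for backup allocation against a fixed number of faults, where traffic is rerouted locally around a failed edge. Matuschke et al. (2017) study single-commodity flows whose rerouting depends on the failed arc. We know of no constant bound for multicommodity protection by failure-independent, end-to-end backup paths.

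Our proof uses Brouwer's fixed-point theorem and the sums-of-circuits theorem of Seymour (1979). It also uses several standard devices: augmenting paths for disjoint routing (Suurballe 1974), Vitali's greedy covering argument, multiplicative weights (Garg and Könemann 2007), and randomized rounding (Raghavan and Thompson 1987). The objective in §6.2 is of the prize-collecting kind studied by Goemans and Williamson (1995).

## 3. The Projection Polyhedron

Two subgraphs *meet* if they share a node, and are *disjoint* otherwise. For a path \(P\), the graph \(H-P\) is obtained from \(H\) by deleting the edges of \(P\) and keeping all nodes. For an edge function \(w\), we write \(w(H)\) for its sum over the edges of \(H\). Paths and cycles are simple. A path may be a single node, and two parallel edges form a cycle.

Fix \(x\in Q_0\) and delete the edges with \(x_e=0\). By (B1) and Menger's theorem, every demand still has a pair.

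### 3.1. Prices

Attach a multiplier \(\ell^t_e\ge0\) to each constraint (2), and put

\[
c=\sum_{t\in E}\ell^t,\qquad L_F=\sum_{t\in F}\ell^t\quad(F\subseteq E).
\]

Thus \(L_F\le c\). The *price* of a pair \((W,B)\) is \(c(W)+L_W(B)\). By Farkas' lemma, \(\gamma x\in Q_{SP}\) if and only if, for every \(\ell\), there are pairs \((W_j,B_j)\) with

\[
\sum_j d_j\bigl(c(W_j)+L_{W_j}(B_j)\bigr)\le\gamma\,c\cdot x. \tag{3}
\]

By continuity it suffices to consider strictly positive \(\ell\), so we assume \(c>0\).

### 3.2. Two-Partition Inequalities and Cycles

Seymour (1979) proved that a vector \(y\ge0\) is a nonnegative combination of incidence vectors of cycles if and only if \(y_t\le y(\delta(S)\setminus\{t\})\) for all \(S\) and all \(t\in\delta(S)\). This has the following consequence.

**Lemma 1.** *Let \(f\le x\) be the edge loads of a no-fault routing. If \(p\ge0\) satisfies \(p(C)\le\Lambda c(C)\) for every cycle \(C\), where \(\Lambda\ge 0\), then \(p\cdot f\le2\Lambda\,c\cdot x\).*

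**Proof.** Let \(y_t\) be the minimum of \(x_t\) and all the numbers \(x(\delta(S)\setminus\{t\})\) with \(t\in\delta(S)\). A flow path through \(t\in\delta(S)\) either has its ends separated by \(S\) or crosses the cut again. Hence

\[
f_t\le d(S)+f(\delta(S)\setminus\{t\})\le2x(\delta(S)\setminus\{t\}),
\]

and so \(f\le2y\).

By the max-flow min-cut theorem, for each \(t\) there is a circulation \(g\) with \(|g|\le x\) and \(|g_t|=y_t\). In a circulation, the absolute flow on one edge of a cut is at most the total absolute flow on the others. Applied to all edges, this gives \(|g|\le y\). Applied to \(t\), it then gives \(y_t\le y(\delta(S)\setminus\{t\})\) for every cut containing \(t\). By Seymour's theorem, \(p\cdot y\le\Lambda\,c\cdot y\le\Lambda\,c\cdot x\). □

To prove (3), we will construct such a vector \(p\) that is large along the paths of the expensive demands.

## 4. Weighted Paths and a Key Theorem

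Let \(P_j\), \(j\in J\), be finitely many paths, each with its own edge weights \(a_j\ge0\). Call \(D\subseteq J\) *independent* if its paths are pairwise disjoint. For \(\kappa>0\), the weighted paths are *\(\kappa\)-bounded* if

\[
\sum_{j\in D}a_j(H\cap P_j)\le\kappa\,c(H) \tag{4}
\]

whenever \(D\) is independent and \(H\) is a connected subgraph such that each \(H\cap P_j\), \(j\in D\), is a path containing no bridge of \(H\). Here \(H\cap P_j\) consists of the common nodes and the common edges.

Condition (4) concerns only disjoint paths. The next theorem draws a conclusion for all the paths at once, however they overlap.

**Theorem 2.** *Suppose the weighted paths are \(\kappa\)-bounded, and let \(\Lambda=40\kappa\). There is a vector \(p\ge0\) such that*

*(a) \(a_j(P_j)\le2\bigl(p(P_j)+\Lambda c(P_j)\bigr)\) for every \(j\in J\);*

*(b) \(p(C)\le\Lambda c(C)\) for every cycle \(C\).*

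The proof occupies the rest of this section.

### 4.1. Choice of the Vector

Write \(q=p+\Lambda c\), and set \(p_e=0\) on edges that lie on no \(P_j\). For each other edge, define

\[
g_e(p)=\min_{j:\,e\in P_j}\ \max_{\sigma}\ \bigl(q(\sigma)-a_j(\sigma)\bigr),
\]

where \(\sigma\) ranges over the subpaths of \(P_j\) containing \(e\). Let \(U\) exceed every \(a_j(e)\). Consider the map that replaces each \(p_e\in[0,U]\) by the point of \([0,U]\) nearest to \(p_e-g_e(p)\). It is continuous, so it has a fixed point \(p\).

If \(p_e=U\), the choice \(\sigma=e\) gives \(g_e(p)>0\), which is impossible at a fixed point. Hence \(g_e(p)\ge0\), with equality whenever \(p_e>0\).

It follows that \(P_j\) is covered by subpaths with \(q(\sigma)\ge a_j(\sigma)\). A minimal such cover uses each edge at most twice, which proves (a).

Call \(e\) *marked* if \(p_e>0\). Since \(g_e(p)=0\), we can give each marked edge an *owner* \(j\), with \(e\in P_j\), such that

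\[
q(\sigma)\le a_j(\sigma)\quad\text{for every subpath }\sigma\text{ of }P_j\text{ containing }e. \tag{5}
\]

### 4.2. Marked Edges on a Cycle

Fix a cycle \(Z\), and let \(e\in Z\) be marked, with owner \(j\). A subpath \(\sigma\ni e\) of \(P_j\) is *admissible* if each of its two ends is joined to \(Z\) by a path in \(G-P_j\) of \(q\)-length at most \(a_j(\sigma)\). These two paths are its *returns*.

The edge \(e\) itself is admissible, and a union of admissible subpaths is admissible. Let \(\sigma_e\) be the largest one, fix its returns, and put \(r_e=a_j(\sigma_e)\). By (5), \(p_e\le q(\sigma_e)\le r_e\).

Every node of \(P_j\) on \(Z\) or on these returns belongs to \(\sigma_e\). Otherwise \(\sigma_e\) could be extended to that node and would remain admissible. Let \(N_e\) be the union of the whole path \(P_j\) and the two returns.

**Lemma 2.** *If \(I\) is a set of marked edges of \(Z\) whose subgraphs \(N_e\) are pairwise disjoint, then \(\sum_{e\in I}r_e\le\frac{40}{37}\kappa\,c(Z)\).*

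**Proof.** Let \(H\) consist of \(Z\) and the paths \(\sigma_e\), \(e\in I\), with their returns. The owners are distinct and independent, and \(H\) intersects the path of the owner of \(e\) exactly in \(\sigma_e\). An edge of \(\sigma_e\) on \(Z\) is not a bridge of \(H\). Neither is any other edge of \(\sigma_e\), because the returns and \(Z\) join the ends of \(\sigma_e\) without using it. Since \(c\le q/\Lambda\), condition (4) gives

\[
\sum_{e\in I}r_e\le\kappa\Bigl(c(Z)+\frac3\Lambda\sum_{e\in I}r_e\Bigr).
\]

The claim follows from \(\Lambda=40\kappa\). □

**Lemma 3.** *If \(N_e\) meets \(N_{e'}\), then some connected subgraph containing \(e\) and \(e'\) has \(q\)-length at most \(4r\), where \(r=\max\{r_e,r_{e'}\}\).*

**Proof.** Let \(j\) and \(j'\) be the owners. Up to symmetry there are three cases.

*Case 1: \(P_j\) meets \(P_{j'}\).* Let \(\alpha\) be the least \(q\)-length of a subpath of \(P_j\) that contains \(e\) and meets \(P_{j'}\). Define \(\alpha'\) symmetrically, and assume \(\alpha'\le\alpha\). A subpath \(\sigma'\) attaining \(\alpha'\) contains a path in \(G-P_j\) from an end of \(e'\) to a node \(v\) of \(P_j\).

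Let \(\sigma\) be the smallest subpath of \(P_j\) containing \(e\) and \(v\). By (5), \(a_j(\sigma)\ge q(\sigma)\ge\alpha\ge\alpha'\). Each end of \(\sigma\) is \(v\) or an end of \(e\), so \(\sigma\) is admissible. Thus \(\alpha'\le q(\sigma)\le r_e\), and \(\sigma\cup\sigma'\) has \(q\)-length at most \(2r\).

*Case 2: a return \(R'\) of \(\sigma_{e'}\) meets \(P_j\).* Let \(v\) be the last node of \(P_j\) on \(R'\), going toward \(Z\). Let \(\sigma\) be the smallest subpath of \(P_j\) containing \(e\) and \(v\). If \(a_j(\sigma)\ge r_{e'}\), then \(\sigma\) is admissible and \(a_j(\sigma)\le r_e\). In either event \(q(\sigma)\le r\), so \(\sigma\cup R'\cup\sigma_{e'}\) has \(q\)-length at most \(3r\).

*Case 3: a return of \(\sigma_e\) meets a return of \(\sigma_{e'}\).* These two returns, together with \(\sigma_e\) and \(\sigma_{e'}\), have \(q\)-length at most \(4r\). □

For distinct edges \(e,e'\) of a path \(A\), let \(A[e,e']\) be the smallest subpath containing both. Call \(A\) *taut* if, for all such \(e,e'\), every connected subgraph containing them has \(q\)-length at least \(p(A[e,e'])\).

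**Lemma 4.** *A taut subpath \(A\) of \(Z\) satisfies \(p(A)\le8\cdot\frac{40}{37}\kappa\,c(Z)\).*

**Proof.** Scan the marked edges of \(A\) in nonincreasing order of \(r_e\). Select \(e\) if \(N_e\) is disjoint from the subgraphs of all previously selected edges. Assign each unselected edge \(e'\) to an earlier selected edge \(e\) that blocked it.

By Lemma 3 and tautness, \(p(A[e,e'])\le4r_e\). Taking the farthest assigned edge on each side, we see that \(e\) and its assigned edges carry at most \(8r_e\). Now apply Lemma 2. □

### 4.3. Proof of Theorem 2(b)

Suppose \(C\) violates (b), with \(c(C)\) as small as possible. Define lengths \(b=p\) on \(C\) and \(b=\Lambda c\) off \(C\). Then \(b\le q\).

An *arc* is a subpath of \(C\), or all of \(C\) traversed from a node back to itself. Call an arc \(A\) *long* if \(p(A)\) exceeds the \(b\)-distance in \(G\) between its ends. The whole cycle is long. Choose a long arc \(A\) with the fewest edges, and a \(b\)-shortest path \(R\) between its ends.

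The path \(R\) contains no inner node of \(A\). Such a node would split \(A\) into two arcs that are not long, giving \(b(R)\ge p(A)\). Also \(R\ne A\). Hence \(Z=A\cup R\) is a cycle.

No proper subarc of \(A\) is long, so \(A\) without its last edge is taut. Lemma 4 bounds this part, and Lemma 2 bounds the last edge. Together they give

\[
b(R)<p(A)\le9\cdot\tfrac{40}{37}\kappa\,c(Z)\le\tfrac{\Lambda}{4}c(Z).
\]

Consequently \(c(Z\setminus C)\le c(Z)/4\) and \(p(Z\cap C)\le2p(A)\le\Lambda c(Z)/2\).

The symmetric difference \(C'=C\,\triangle\,Z\) therefore satisfies \(c(C')\le c(C)-c(Z)/2\). It is an edge-disjoint union of cycles cheaper than \(C\), so \(p(C')\le\Lambda c(C')\). Thus

\[
p(C)\le p(C')+p(Z\cap C)\le\Lambda c(C),
\]

a contradiction. □

## 5. A Pricing Procedure

From now on, \(P_j\) is a \(c\)-shortest \(u_j\)–\(v_j\) path. Deleting \(P_j\) may separate its ends, so the working path may have to leave \(P_j\). Its new edges bring new faults, which raise the price of the backup. The following procedure maintains a set \(F\) that contains every edge the working path may use.

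**Algorithm 1** (input: a demand \(j\), a root \(w\in V\), and a threshold \(\tau\ge c(P_j)\))

*Step 1.* Let \(F\) be the edge set of \(P_j\).

*Step 2.* Let \(\rho(v)\) be the \(L_F\)-distance from \(w\) to \(v\) in \(G-P_j\), possibly infinite. Put \(O=\{v:\rho(v)\le3\tau\}\). A *probe* is a path in \(G-P_j\) that starts on \(P_j\), has \(c\)-length at most \(\tau\), and has no node in \(O\). If some probe has an edge outside \(F\), add the edges of that probe to \(F\) and repeat Step 2.

*Step 3.* Direct the edges of \(P_j\) toward \(u_j\) and give them length zero. Allow every other edge \(e\) in both directions, with length zero if both its ends are in \(O\), and length \(c_e\) otherwise. Let \(\psi(v)\) be the distance from \(u_j\) to \(v\). The algorithm *succeeds* if \(\psi(v_j)\le\tau\).

Ties are broken by a fixed rule. The set \(F\) grows at most \(m\) times, and each probe is found by a shortest-path computation.

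**Lemma 5.** *If Algorithm 1 succeeds, a pair of price at most \(8\tau\) can be found in polynomial time.*

**Proof.** Take a shortest directed \(u_j\)–\(v_j\) path in Step 3. If it meets \(O\), replace the part between its first and last nodes in \(O\) by the path \(R_0\) joining them in the shortest-path tree from \(w\). This path stays in \(O\), uses no edge of \(P_j\), and has \(L_F(R_0)\le6\tau\). If the directed path misses \(O\), let \(R_0\) be empty. Call the resulting path \(R\). Its edges outside \(P_j\cup R_0\) have total \(c\)-length at most \(\tau\).

A *run* is a maximal subpath of \(R\) with no edge of \(P_j\). Every run starts and ends on \(P_j\), and at most one run meets \(O\). The others are probes, so their edges belong to \(F\).

Augment the unit flow on \(P_j\) along \(R\), treating each run as a single arc. This yields two edge-disjoint \(u_j\)–\(v_j\) paths, one of which uses no edge of the exceptional run. Take that one as \(W\) and the other as \(B\). Then \(W\subseteq F\), and

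\[
c(W)+L_W(B)\le c(W)+c(B\setminus R_0)+L_F(R_0)\le c(P_j)+\tau+6\tau\le8\tau.\qquad\square
\]

The *pricing procedure* runs Algorithm 1 for all roots and for \(\tau=64\cdot2^i c(P_j)\), \(i=0,1,\ldots\), until the first success. Success is certain once \(\tau\ge c(E)\), because the demand has two edge-disjoint paths.

If success occurs at \(i=0\), the price is at most \(512c(P_j)\). Otherwise call \(j\) *hard*, and let \(\tau_j\) be the last threshold at which all roots failed. For a hard demand,

\[
c(P_j)\le\tau_j/64,\qquad\text{and the price found is at most }16\tau_j. \tag{6}
\]

Let \(J\) be the set of hard demands, and write \(\tau(D)=\sum_{j\in D}\tau_j\).

## 6. Weights for the Hard Demands

**Theorem 3.** *The paths \(P_j\), \(j\in J\), have 140-bounded weights \(a_j\) with \(a_j(P_j)\ge\tau_j/2\).*

The weights come from the distances \(\psi\) in failed executions of Algorithm 1. The main task is to choose compatible roots for these executions.

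### 6.1. Stretched Subgraphs

Given a root for \(j\in J\), let \(\rho_j\) be the final function \(\rho\) in Algorithm 1 with threshold \(\tau_j\). A connected subgraph of \(G-P_j\) is *stretched for \(j\)* if it has nodes \(u,v\) with

\[
\rho_j(u)\le\tau_j,\qquad\rho_j(v)\ge\rho_j(u)+\tau_j.
\]

The next lemma is where the sharing of backup capacity is used.

**Lemma 6.** *Let \(D\subseteq J\) be independent, with arbitrary roots, and let \(H\) be a subgraph. Suppose that for each \(j\in D\), some connected subgraph \(Y_j\) of \(H-P_j\) is stretched for \(j\) and contains every \(P_k\), \(k\in D\setminus\{j\}\). Then \(\tau(D)\le c(H)\).*

**Proof.** Call a probe of \(j\) *near* if one of its nodes is within \(c\)-distance \(\tau_j\) of \(Y_j\) in \(G-P_j\). Let \(F_j\) be the set \(F\) just before the first near probe is added, or the final set if none is added.

We claim that \(L_{F_j}(Y_j)\ge\tau_j\). If no near probe is added, this follows directly from stretching. Otherwise, let \(\rho'\le\rho_j\) be the distance function for \(F_j\). All nodes of the first near probe have \(\rho'>3\tau_j\). Since \(L_{F_j}\le c\), some node of \(Y_j\) has \(\rho'>2\tau_j\). By stretching, another has \(\rho'\le\tau_j\). The claim follows because \(Y_j\) is connected.

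Next, no edge belongs to two of the sets \(F_j\). The probes making up \(F_j\) are not near, so they do not meet the other paths of \(D\). Suppose such a probe of \(j\) meets such a probe of \(k\), where \(\tau_k\le\tau_j\). The latter starts on \(P_k\subseteq Y_j\), avoids \(P_j\), and has \(c\)-length at most \(\tau_j\). The former is then near, a contradiction. Hence

\[
\tau(D)\le\sum_{j\in D}L_{F_j}(H)\le c(H).\qquad\square
\]

### 6.2. Choice of the Roots

A *cluster* \((H,D)\) consists of a nonempty independent set \(D\subseteq J\) and a connected subgraph \(H\) containing its paths, with the following property. For each \(j\in D\), all the other paths of \(D\) lie in one component of \(H-P_j\). This component is the *side* of \(j\). If \(D=\{j\}\), the side is the component containing \(u_j\). A side of \(j\) always meets \(P_j\).

The *value* of a cluster is \(\tau(D)-8c(H)\). By (6), the cluster \((P_j,\{j\})\) has positive value.

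We order the hard demands by removing them one at a time. Among the clusters of remaining demands, take one of maximum value. Tentatively root each member at a node of its side. The value is positive, so by Lemma 6 some member \(j\) has a side that is not stretched. Make the root of \(j\) permanent, denote this side by \(M_j\), and remove \(j\). Since \(M_j\) contains the root,

\[
\rho_j<\tau_j\quad\text{on }M_j. \tag{7}
\]

After all roots have been fixed, we distinguish two types of connected subgraphs \(Y\) of \(G-P_j\).

- **Type I for \(j\).** \(Y\) is the side of \(j\) in a cluster \((H,D)\) with \(|D|\ge2\) whose earliest member is \(j\). Moreover, \(Y\) is disjoint from \(M_j\), and \(\tau(D\setminus\{j\})\ge16c(Y)\).
- **Type II for \(j\).** \(Y\) meets \(P_j\) and contains a path \(P_k\), \(k\in J\), disjoint from \(P_j\). Moreover, \(P_j\) is stretched for \(k\), and \(c(Y)\le\tau_k/2\).

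**Lemma 7.** *Let \(Y_1,\ldots,Y_s\) be pairwise disjoint. If all are of type I for \(j\), then \(\sum_i c(Y_i)\le\tau_j/8\). If all are of type II for \(j\), then \(\sum_i c(Y_i)\le\tau_j/64\).*

**Proof.** Assume \(s\ge1\). For type I, let \((H_i,D_i)\) be the cluster defining \(Y_i\). Let \((H_0,D_0)\) be the cluster from which \(j\) was removed, and put \(Y_0=M_j\). Define

\[
H^*=P_j\cup\bigcup_{i=0}^sY_i,\qquad D^*=\bigcup_{i=0}^s\bigl(D_i\setminus\{j\}\bigr).
\]

Then \(H^*\) is connected and \(D^*\) is independent. To see that they form a cluster, take distinct \(k,k'\in D^*\). It suffices to join \(P_{k'}\) to \(P_j\) in \(H^*-P_k\).

If \(k\) and \(k'\) come from different clusters, use the \(Y_i\) containing \(P_{k'}\). If both come from \(D_i\), the side of \(k\) in \(H_i\) contains a path from \(P_{k'}\) to \(P_j\). Stopped at its first node on \(P_j\), this path lies in \(Y_i\), as required.

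All members of \(D^*\) were present when \(j\) was removed. The value of \((H^*,D^*)\) minus that of \((H_0,D_0)\) is at least

\[
-\tau_j+\sum_{i=1}^s\bigl(\tau(D_i\setminus\{j\})-8c(Y_i)\bigr)\ge-\tau_j+8\sum_{i=1}^sc(Y_i).
\]

This cannot be positive, which proves the first assertion.

For type II, let \(k_i\) be the demand defining \(Y_i\). The subgraph \(P_j\cup\bigcup_{i'\ne i}Y_{i'}\) is connected, disjoint from \(P_{k_i}\), and stretched for \(k_i\). Lemma 6 gives

\[
2\sum_i c(Y_i)\le\sum_i\tau_{k_i}\le c(P_j)+\sum_i c(Y_i).
\]

The second assertion now follows from (6). □

### 6.3. Definition of the Weights

Let \(\psi_j=\min\{\psi,\tau_j\}\), where \(\psi\) comes from Algorithm 1 with the permanent root of \(j\) and threshold \(\tau_j\). This execution fails, so \(\psi_j\) is nondecreasing along \(P_j\), from \(0\) to \(\tau_j\). Across an edge \(e\notin P_j\), it changes by at most \(c_e\). It does not change if both ends of \(e\) have \(\rho_j\le3\tau_j\).

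For a connected subgraph \(Y\) of \(G-P_j\), let \(I(Y)=[\min_Y\psi_j,\max_Y\psi_j]\). This interval has length at most \(c(Y)\). Let \(\Omega_j\) be the union of these intervals over all \(Y\) of type I or II for \(j\).

For each type, greedily select disjoint subgraphs in nonincreasing order of cost. Every \(Y\) of that type meets a selected \(Y'\) with \(c(Y')\ge c(Y)\). Thus \(I(Y)\) lies in \(I(Y')\) enlarged by \(c(Y')\) at each end. By Lemma 7, the measure of \(\Omega_j\) is at most

\[
3\left(\tfrac18+\tfrac1{64}\right)\tau_j<\tau_j/2.
\]

Let \(\varphi_j(v)\) be the measure of \([0,\psi_j(v)]\setminus\Omega_j\). For \(e\in P_j\), let \(a_j(e)\) be the increase of \(\varphi_j\) along \(e\). Then \(a_j\ge0\) and \(a_j(P_j)\ge\tau_j/2\).

For a connected subgraph \(Y\) of \(G-P_j\), put \(\Delta_j(Y)=\max_Y\varphi_j-\min_Y\varphi_j\). The construction gives three properties:

- **(P1)** \(\Delta_j(Y)\le\min\{\tau_j,c(Y)\}\).
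- **(P2)** If \(\Delta_j(Y)>0\), then some node of \(Y\) has \(\rho_j>3\tau_j\).
- **(P3)** If \(\Delta_j(Y)>0\), then \(Y\) is contained in no subgraph of type I or II for \(j\).

**Lemma 8.** *Let \(D\subseteq J\) be independent and let \(H\) be a connected subgraph. Suppose that for each \(j\in D\), the edges of \(H\) outside \(P_j\) form a connected subgraph \(Y_j\) that meets every \(P_k\), \(k\in D\). Then \(\sum_{j\in D}\Delta_j(Y_j)\le70c(H)\).*

**Proof.** Discard the members with \(\Delta_j(Y_j)=0\). Put \(h=c(H)\), and call \(j\) *large* if \(\tau_j\ge32h\).

We first show that at most one member is large. Suppose \(j\) and \(k\) are large, with \(j\) earlier. In the cluster \((H\cup P_j\cup P_k,\{j,k\})\), the side of \(j\) is \(Y_j\cup P_k\). Its cost is at most \(h+\tau_k/64\le\tau_k/16\). By (P3) it is not of type I, so it meets \(M_j\).

By (P2) and \(c(Y_j)\le h\), we have \(\rho_j>2\tau_j\) throughout \(Y_j\). By (7), it must therefore be \(P_k\) that meets \(M_j\). Since \(P_k\) also meets \(Y_j\), it is stretched for \(j\). Moreover, \(c(Y_k\cup P_j)\le\tau_j/16\). Thus \(Y_k\cup P_j\) is of type II for \(k\), contradicting (P3).

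By (P1), the large members contribute at most \(h\). Let \(D'\) be the set of other members, and put

\[
H'=H\cup\bigcup_{k\in D'}P_k,\qquad X_j=Y_j\cup\bigcup_{k\in D'\setminus\{j\}}P_k.
\]

The subgraph \(X_j\) is connected and consists of all edges of \(H'\) outside \(P_j\). Let \(D_1\) be the set of \(j\in D'\) for which \(X_j\) meets \(M_j\), and let \(D_2=D'\setminus D_1\).

For \(j\in D_1\), the subgraph \(X_j\) is stretched, by (7) and (P2). Lemma 6 gives \(\tau(D_1)\le c(H')\).

If \(|D_2|\ge2\), let \(j\) be its earliest member. Then \((H',D_2)\) is a cluster in which the side of \(j\) is \(X_j\). This side is disjoint from \(M_j\), but by (P3) is not of type I. Hence \(\tau(D_2\setminus\{j\})<16c(H')\). Whatever the size of \(D_2\), we obtain \(\tau(D_2)\le16c(H')+32h\).

By (6), \(c(H')\le h+\tau(D')/64\). Therefore

\[
\tau(D')\le17c(H')+32h\le49h+\tfrac{17}{64}\tau(D'),
\]

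so \(\tau(D')\le67h\). Property (P1) completes the proof. □

### 6.4. Proof of Theorem 3

Let \(H\) and \(D\) be as in (4), and put \(\sigma_j=H\cap P_j\). Shrink each \(\sigma_j\) to a node \(\bar\jmath\), retaining all other edges. Decompose the resulting multigraph into blocks, counting each loop and each bridge as a block. If there are no blocks, the \(\sigma_j\) have no edges and (4) is trivial.

For a block \(\beta\) containing \(\bar\jmath\), let \(\sigma_{j\beta}\) be the smallest subpath of \(\sigma_j\) containing all ends of edges of \(\beta\) that lie on \(\sigma_j\). Let \(H_\beta\) consist of the edges of \(\beta\) and all these subpaths. Let \(Y_{j\beta}\) consist of the edges of \(H_\beta\) outside \(P_j\).

Since a block has no cut node, \(Y_{j\beta}\) is connected. It meets every path represented in \(\beta\) and contains both ends of \(\sigma_{j\beta}\). Lemma 8 gives

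\[
\sum_{j:\,\bar\jmath\in\beta}a_j(\sigma_{j\beta})\le\sum_{j:\,\bar\jmath\in\beta}\Delta_j(Y_{j\beta})\le70c(H_\beta). \tag{8}
\]

The paths \(\sigma_{j\beta}\) cover the edges of \(\sigma_j\). Indeed, an edge \(e\in\sigma_j\) is not a bridge, so the two parts of \(\sigma_j-e\) are joined in \(H-e\) by a path with no inner node on \(\sigma_j\). After shrinking, its first and last edges lie in one block \(\beta\), and then \(e\in\sigma_{j\beta}\).

It remains to sum the costs. The incidence graph of nodes and blocks is a tree. Root it at a block, so that each node is a child of exactly one block. If \(\bar\jmath\) is the parent of \(\beta\), then \(c(\sigma_{j\beta})\le c(Y_{j\beta})\), because \(P_j\) is a shortest path. Hence \(c(H_\beta)\) is at most twice the total cost of the edges of \(\beta\) and the paths shrunk to its children. It follows that \(\sum_\beta c(H_\beta)\le2c(H)\). Summing (8) proves (4) with \(\kappa=140\). □

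## 7. Proof of the Main Theorem and Implementation

### 7.1. The Capacity Bound

Apply Theorem 2 to the weights of Theorem 3, with \(\Lambda=5600\). For every hard demand,

\[
\tau_j\le4\bigl(p(P_j)+\Lambda c(P_j)\bigr).
\]

Let \(P\) be any \(u_j\)–\(v_j\) path. The set \(P_j\,\triangle\,P\) is an edge-disjoint union of cycles, and \(c(P_j)\le c(P)\). Theorem 2(b) gives \(p(P_j)\le p(P)+2\Lambda c(P)\). Therefore

\[
\tau_j\le4\bigl(p(P)+3\Lambda c(P)\bigr).
\]

Sum this over the flow paths of a no-fault routing with loads \(f\le x\). By Lemma 1,

\[
\sum_{j\in J}d_j\tau_j\le4(p\cdot f+3\Lambda\,c\cdot f)\le20\Lambda\,c\cdot x.
\]

Also \(\sum_jd_jc(P_j)\le c\cdot x\). By (6), the pairs found by the pricing procedure have total demand-weighted price at most

\[
(320\Lambda+512)\,c\cdot x=1{,}792{,}512\;c\cdot x\le\gamma\,c\cdot x.
\]

This proves (3), and hence \(\gamma x\in Q_{SP}\).

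### 7.2. Computing the Routing

The fixed point and the clusters appear only in the analysis. The pairs satisfying (3) come from the polynomial-time pricing procedure, so a standard multiplicative-weights loop finds a routing.

**Algorithm 2**

*Step 1.* Set \(\ell^t_e=1/x_e\) for all \(t,e\), and set \(T=0\).

*Step 2.* Run the pricing procedure and route each demand on its pair. Let \(\lambda_{te}\) be the resulting load in (2), divided by \(\gamma x_e\).

*Step 3.* Put \(\eta=\min\{1,1/\max_{t,e}\lambda_{te}\}\). Record the routing with weight \(\eta\), multiply each \(\ell^t_e\) by \(1+\eta\lambda_{te}\), and add \(\eta\) to \(T\).

*Step 4.* If \(T<m\), return to Step 2. Otherwise output the weighted average of the recorded routings.

Write \(\omega_{te}=\ell^t_ex_e\). Inequality (3) says that \(\sum\omega_{te}\lambda_{te}\le\sum\omega_{te}\). Thus a round multiplies \(\sum\omega_{te}\) by at most \(1+\eta\). Since \(1+s\ge2^s\) on \([0,1]\), at termination

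\[
2^{\sum\eta\lambda_{te}}\le\omega_{te}\le m^2\exp(T)\le\exp(2T),
\]

where the sum in the exponent is over the rounds. Every averaged load is therefore at most \((2/\ln2)\gamma x_e<3\gamma x_e\).

Each round has \(\eta=1\) or doubles some \(\omega_{te}\). Since \(T<m+1\), there are \(O(m^3)\) rounds. The loads in a round are sums of input demands, so all numbers have polynomial encoding length. This completes the proof of Theorem 1. □

## 8. Consequences and Limits

### 8.1. Network Design

**Corollary 1.** *Consider an undirected instance with splittable demands, single edge faults, and nonnegative linear capacity costs.*

*(a) With either continuous or integer capacities, the optimal cost of shared protection is at most \(\gamma\) times that of global rerouting.*

*(b) If \(\alpha\cdot x\ge\alpha_0\) is valid for the integer points of \(Q_{SP}\), then \(\alpha\cdot x\ge\alpha_0/\gamma\) is valid for the integer points of \(Q_{GR}\).*

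*(c) Shared protection with continuous capacities has a deterministic polynomial-time \(3\gamma\)-approximation algorithm.*

**Proof.** Parts (a) and (b) follow by multiplying a global-rerouting solution by the integer \(\gamma\). For (c), optimize over \(Q_{GR}\) using the linear program with one multicommodity flow for each fault, and apply Algorithm 2. □

By (b), the integer polyhedron studied by Agarwal (2013) captures every valid capacity inequality for shared protection up to a constant factor. For small demands, splitting is also unnecessary.

**Corollary 2.** *If \(x\in Q_0\) is integral and every demand is at most \(1/\ln m\), then \((2\gamma+3)x\) permits shared protection with one pair per demand.*

**Proof.** Start from a solution \(z\) for \(\gamma x\). Independently for each \(j\), choose a pair with probability \(z_{jWB}/d_j\). A load \(X\) on edge \(e\) is a sum of independent terms in \([0,1/\ln m]\), with mean at most \(\gamma x_e\).

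Since \(\exp(s)\le1+2s\) on \([0,1]\), we have \(\mathbb E[m^X]\le m^{2\gamma x_e}\). Hence \(\Pr(X>2\gamma x_e+3)\le m^{-3}\). There are \(m^2\) loads, so some choice satisfies all these bounds. Edges with \(x_e=0\) are unused, and all others have \(x_e\ge1\). □

### 8.2. Two Limits

*Sharing is necessary.* On a cycle with \(n\) nodes, place a unit demand between the ends of each edge. Capacity two on every edge suffices for global rerouting. Every pair uses the whole cycle, so dedicated protection needs capacity \(n\).

*Undirectedness is necessary.* Take sources \(u_1,\ldots,u_N\), each sending one unit to a sink \(v\), and two further nodes \(g,h\). Install unit arcs \((u_i,g)\), \((u_i,h)\), and \((g,v)\), and two parallel arcs \((h,v)\) of capacity \(N\). This network survives any single arc fault under global rerouting.

Every pair uses \((g,v)\). If its backup does so, its working path uses one of the two arcs \((h,v)\). Under the failure of one of these two arcs, the load on \((g,v)\) is therefore at least \(N/2\).

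## 9. Conclusion

For single edge faults and splittable demands in undirected networks, one no-fault flow and the two-partition inequalities determine the capacity needed for shared protection up to an absolute constant. Global rerouting is therefore a constant-factor relaxation of this scheme, whatever the size or topology of the network.

The constant proved here is far too large for planning, and its best value remains open. Our argument also does not cover node faults or simultaneous edge faults.
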